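# Short Proofs of the Approximation Guarantees for (2, k)-Biclique Cover

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the edges of a bipartite graph can be covered by at most $k$ bicliques so that no node lies in more than two of them. For such graphs, Epasto and Upfal gave polynomial time algorithms that cover a $1-1/e$ fraction of the edges with $k$ bicliques, and all edges with about $2.83k$ bicliques. We give short proofs of both results. The first needs no structure theory: after duplicate nodes are removed, each biclique of the promised cover lies in a biclique generated by at most three nodes, so a greedy algorithm applies directly. The second uses one more lemma and a minimum vertex cover computation, and its bound improves to $2.75k$. Both running times also improve. As in the original results, a node may lie in more than two of the output bicliques.

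**Keywords:** biclique cover; approximation algorithms; maximum coverage; vertex cover

## 1. Introduction

We revisit the approximation of biclique covers in graphs that admit a cover with little overlap.

Let $G=(L,R,E)$ be a bipartite graph with node set $V=L\cup R$. A *biclique* is a pair $(X,Y)$, with $X\subseteq L$ and $Y\subseteq R$, such that every node of $X$ is adjacent to every node of $Y$. A *biclique cover* is a family of bicliques that together contain every edge.

Finding a smallest cover is NP-hard [1], and so is approximating its size within a factor $|V|^{1-\epsilon}$ [2]. Fleischner et al. [3] showed that the problem is fixed-parameter tractable in the size of the cover, by removing nodes with duplicate neighborhoods. Another line of work bounds the number of bicliques at each node. Pinto [4] studied covers in which this number is two. Goetze and Schwebler [5] proved that minimizing it is NP-hard for graphs that need not be bipartite.

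Epasto and Upfal [6] bounded both quantities at once, with applications in computational biology in mind. Their main algorithmic results, Theorems 1 and 2 of [6], concern the case of at most two bicliques per node. These are the two theorems that we reprove. We do not treat their hardness result or their stochastic model.

### Motivation

Both proofs in [6] begin by finding bicliques that are forced to be in the cover. For the first theorem, a case analysis shows that each copy of $K_{3,4}$ forces a biclique. These copies are enumerated, the smaller bicliques are listed separately, and a greedy algorithm completes the solution. The second theorem needs further lemmas for $K_{2,5}$ and $K_{1,10}$, and then the harmonic bound for greedy set cover.

Maximum coverage, however, does not require us to know which bicliques are forced. It is enough to have a short list that contains a good solution. For covering all edges, bicliques with a short side need not be identified either: they are unions of few stars, and an optimal cover by stars is computable in polynomial time.

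## 2. Overview of New Results

A *$(2,k)$-biclique cover* is a cover by at most $k$ bicliques in which each node belongs to at most two. Our algorithms receive $G$ and $k$, with the promise that such a cover exists. The cover itself is not given. We assume $E\neq\emptyset$ and put

$$T=\min\left(|V|^3+k^7|E|,\; k|V|^3|E|\right).$$

**Results.** *Under this promise, in time $O(T)$ one can cover at least $(1-1/e)|E|$ edges with at most $k$ bicliques (Theorem 1), and all edges with at most $11k/4$ bicliques (Theorem 2).*

The theorems of [6] have running time $O(\min(|V|^3+k^{15}|E|,\,k|V|^7|E|))$, and the second uses $H(9)k$ bicliques, where $H(9)=1+\frac12+\dots+\frac19>2.82$. Our statements therefore imply theirs.

Several ingredients come from earlier work.

- The kernel is that of [3], which is also used in [6].
- Lemma 1 is Lemma 4 of [6], and we include its short proof. Taking the large bicliques first in Theorem 2 is also an idea of [6].
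- The greedy analysis is classical [7], and greedy selection among maximal bicliques is standard in Boolean matrix factorization [8].
- Lemma 3 is a bipartite relative of Whitney's distinction between stars and triangles in line graphs [9]. A related case analysis appears in [4] (Lemma 7).

What is new is the direct route from Lemma 1 to Theorem 1, and the packing and vertex cover argument for Theorem 2. The only result we use without proof is the algorithmic form of Kőnig's theorem: a minimum vertex cover of a bipartite graph with $n$ nodes and $e\ge1$ edges can be found in $O(ne)$ time ([10], Chapter 16).

## 3. Results for the (2, k)-Biclique Cover

### 3.1. Covering Many Edges with k Bicliques

**Theorem 1.** *There is an $O(T)$ time algorithm that, given $k$ and a bipartite graph $G$ that has a $(2,k)$-biclique cover, outputs at most $k$ bicliques covering at least $(1-1/e)|E|$ edges of $G$.*

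The algorithm removes duplicate nodes, lists the bicliques generated by at most three nodes, and chooses greedily from the list.

**Step 1: Kernelization.** Delete the isolated nodes, and keep one representative of each class of nodes with the same neighborhood. This takes $O(|V|^3)$ time. Call the resulting graph $G'=(L',R',E')$, and let $n$ be its number of nodes. It has no isolated nodes, and its nodes have distinct neighborhoods.

Replacing each node by its class *lifts* bicliques of $G'$ to bicliques of $G$, and covers to covers. The *weight* of an edge of $G'$ is the number of edges of $G$ that it represents. The total weight is $|E|$.

For the analysis, restrict the promised cover to $G'$ and discard the members that have no edge left. We call the remaining bicliques $B_i=(L_i,R_i)$ *planted*. The *labels* of a node are the indices of the planted bicliques that contain it.

Each node has one or two labels, and nodes on opposite sides are adjacent exactly when they share a label. Since neighborhoods are distinct, **nodes on the same side have distinct label sets.** In particular, $n\le\min(|V|,k(k+1))$.

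**Lemma 1.** *If three nodes on one side of $G'$ have label $i$, then so does each of their common neighbors.*

**Proof.** A common neighbor without label $i$ must have a second label of each of the three nodes. These second labels are distinct, because the three label sets are. But no node has three labels. □

**Step 2: Candidates.** Write $\Gamma(S)$ for the set of common neighbors of $S$ in $G'$. The *candidates* are the maximal bicliques

$$\bigl(\Gamma(\Gamma(S)),\,\Gamma(S)\bigr),\qquad S\subseteq L',\quad 1\le|S|\le3,\quad \Gamma(S)\ne\emptyset .$$

**Lemma 2.** *Every planted biclique is contained in a candidate. If both of its sides have at least three nodes, it is itself a candidate.*

**Proof.** If $|L_i|\le2$, take $S=L_i$. Otherwise, let $S$ consist of any three nodes of $L_i$. Lemma 1 gives $\Gamma(S)=R_i$, so the candidate is $(\Gamma(R_i),R_i)$, which contains $B_i$. If also $|R_i|\ge3$, then Lemma 1 gives $\Gamma(R_i)=L_i$. □

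**Step 3: Greedy Selection.** The whole procedure is as follows.

> **Algorithm 1** GreedyTriples($G,k$)
>
> 1. Compute $G'$ and its edge weights.
> 2. List the candidates.
> 3. Repeat $k$ times: choose a candidate whose uncovered edges have the largest total weight.
>
> Return the lifts of the chosen bicliques.

**Proof of Theorem 1.** By Lemma 2, at most $k$ candidates suffice to cover $G'$. Hence each round covers at least a $1/k$ fraction of the remaining weight. After $k$ rounds, the uncovered weight is at most $(1-1/k)^k|E|\le|E|/e$.

There are $O(n^3)$ candidates. Each can be constructed, evaluated or lifted in $O(|E|)$ time. The total time is $O(|V|^3+kn^3|E|)$, which is $O(T)$ by the bound on $n$. □

### 3.2. Covering All Edges with Few Bicliques

**Theorem 2.** *There is an $O(T)$ time algorithm that, given $k$ and a bipartite graph $G$ that has a $(2,k)$-biclique cover, outputs at most $11k/4$ bicliques covering all edges of $G$.*

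We keep the kernel and the candidates of Section 3.1. Call a biclique *large* if it has at least three nodes on each side and at least seven nodes in total. Any other biclique is *small*: it is a $K_{3,3}$, or it has a side with at most two nodes.

The large planted bicliques can be recognized, and each small one is a union of at most three stars. This already gives a cover of size $3k$. To save a further $k/4$, we take a maximal family of nearly disjoint copies of $K_{3,3}$ before choosing the stars.

#### Candidates That Are Not Planted

We write $ab$ for the label set $\{a,b\}$, and we name the nodes on each side by their label sets.

**Lemma 3.** *Let $(X,Y)$ be a candidate with $|X|,|Y|\ge3$ that is not planted. Then*

$$X=\{ab,\,bc,\,cd\},\qquad Y=\{ac,\,bc,\,bd\} \tag{1}$$

*for labels $a,b,c,d$ that are distinct, except that $a=d$ is allowed.*

**Proof.** No three nodes of $X$ have a common label $i$. Otherwise, two applications of Lemma 1 would give $Y\subseteq R_i$ and $X\subseteq L_i$, and maximality would give $(X,Y)=B_i$.

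Suppose that the sets in $X$ intersect pairwise. Three of them, having no common label, form a triangle $ab,bc,ac$. These are also the only sets of size at most two that meet all three. So $Y$ consists of exactly these three sets, and then so does $X$. This is (1) with $a=d$.

Otherwise, $X$ contains two disjoint sets, and each member of $Y$ takes one label from each. Since $|Y|\ge3$, both sets have size two, and at least three of the four combinations occur. Name the labels so that $ab,cd\in X$ and $ac,bc,bd\in Y$. The only sets of size at most two that meet $ac$, $bc$ and $bd$ are $ab$, $bc$ and $cd$, so these form $X$. The fourth combination $ad$ misses $bc\in X$, so it is not in $Y$. □

The biclique (1) has only six nodes. By Lemmas 2 and 3, the large candidates are therefore exactly the large planted bicliques.

#### Algorithm

The *star* at a node consists of that node and all its neighbors in $G'$.

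> **Algorithm 2** PackAndStars($G,k$)
>
> Compute $G'$ and the candidates.
>
> 1. Take every large candidate.
> 2. Start with $\mathcal P=\emptyset$ and scan the candidates that are copies of $K_{3,3}$. Add one to $\mathcal P$ if it shares at most one left node with each large candidate, and at most one node with each current member of $\mathcal P$. Take every member of $\mathcal P$.
> 3. Find a minimum vertex cover of the edges that are still uncovered, and take the star at each of its nodes.
>
> Return the lifts of the bicliques taken.

**Proof of Theorem 2.** The output covers every edge by construction. To bound its size, let $s$ be the number of small planted bicliques and let $m=|\mathcal P|$.

Every edge left for Step 3 lies in a small planted biclique. Allowing three nodes for each such biclique gives a vertex cover of size at most $3s$. We reduce this allowance in two ways.

*(i) Each $Q\in\mathcal P$ saves at least two nodes.* If $Q$ is planted, it is fully covered, and we save its three nodes.

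Otherwise, $Q$ has the form (1), so it contains a 4-cycle of $B_b$ and a 4-cycle of $B_c$. Both $B_b$ and $B_c$ are small, because each shares two left nodes with $Q$. Once a 4-cycle of a small biclique is covered, two nodes meet all its remaining edges: take a side with at most two nodes or, in a $K_{3,3}$, the two nodes off the cycle. We thus save one node on $B_b$ and one on $B_c$.

No planted biclique is counted for two members of $\mathcal P$. Indeed, it would share a 4-cycle with each. Any two 4-cycles of a small biclique have at least two common nodes, whereas two members of $\mathcal P$ have at most one.

*(ii) At least $s-4m$ other small planted bicliques save one node each.* Say that $Q\in\mathcal P$ *touches* $B_i$ if they share at least two nodes. Each $Q$ touches at most four planted bicliques. If $Q$ has the form (1), it involves at most four labels. If $Q$ is planted, each of its six nodes has at most one further label, so at most three further labels occur twice.

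Hence at least $s-4m$ small planted bicliques are untouched, and none of these was counted in (i). Suppose that one of them is a $K_{3,3}$. It is a candidate by Lemma 2. It shares at most one left node with each large candidate, since large candidates are planted and left nodes have distinct label sets. Being untouched, it would have been added to $\mathcal P$ and would touch itself, a contradiction. So each untouched small planted biclique has a side with at most two nodes, and we save one node on it.

The saving in (ii) is at least $\max(0,s-4m)\ge(s-4m)/4$. Steps 1, 2 and 3 therefore take at most

$$(k-s)+m+\left(3s-2m-\frac{s-4m}{4}\right)=k+\frac{7s}{4}\le\frac{11k}{4}$$

bicliques.

For the running time, each of the $O(n^3)$ candidates is compared with the $O(k)$ bicliques taken so far, both to discard repetitions and to perform the test in Step 2. A comparison costs $O(n)=O(|E|)$ time. Step 3 costs $O(n|E|)$ time by Kőnig's theorem. The total is again $O(|V|^3+kn^3|E|)=O(T)$. □

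## 4. Conclusions

For graphs with a $(2,k)$-biclique cover, the $1-1/e$ guarantee follows from a single observation: in the kernel, three nodes on one side of a planted biclique determine its other side. One further lemma and a vertex cover give a complete cover by at most $11k/4$ bicliques.

We do not know whether the factor $11/4$ can be lowered to $2$ in polynomial time. Steps 1 and 3 of Algorithm 2 already achieve $2$ when no planted biclique is a $K_{3,3}$.

## References

1. Orlin, J. Contentment in graph theory: Covering graphs with cliques. *Indag. Math.* **1977**, *80*, 406–424.
2. Chalermsook, P.; Heydrich, S.; Holm, E.; Karrenbauer, A. Nearly tight approximability results for minimum biclique cover and partition. In *Algorithms – ESA 2014*; Springer: Berlin, Germany, 2014; pp. 235–246.
3. Fleischner, H.; Mujuni, E.; Paulusma, D.; Szeider, S. Covering graphs with few complete bipartite subgraphs. *Theor. Comput. Sci.* **2009**, *410*, 2045–2053.
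4. Pinto, T. Biclique covers and partitions. *arXiv* **2013**, arXiv:1307.6363.
5. Goetze, M.; Schwebler, L. On the computational complexity of local and global covering numbers. *arXiv* **2026**, arXiv:2607.18833.
6. Epasto, A.; Upfal, E. Efficient approximation for restricted biclique cover problems. *Algorithms* **2018**, *11*(6).
7. Nemhauser, G.L.; Wolsey, L.A.; Fisher, M.L. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* **1978**, *14*, 265–294.
8. Belohlavek, R.; Vychodil, V. Discovery of optimal factors in binary data via a novel method of matrix decomposition. *J. Comput. Syst. Sci.* **2010**, *76*, 3–20.
9. Whitney, H. Congruent graphs and the connectivity of graphs. *Am. J. Math.* **1932**, *54*, 150–168.
10. Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*; Springer: Berlin, Germany, 2003.
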